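# MINIMAX RATES AND OPTIMAL RECORDING TIMES FOR MULTI-STEP PREDICTION IN A DIFFUSION MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen (1996) showed that an intermediate variable in a Markovian structure reduces the mean squared error of a kernel predictor by a constant factor. We determine how much can be gained when the intermediate variables are states of a process whose recording times can be chosen in advance. The process is a diffusion on the $d$-dimensional torus with identity diffusion matrix, an initial density bounded above and below, and an unknown time-dependent drift of spatial smoothness $\alpha-2\ge0$. The mean response is an $\alpha$-smooth function of the final state. We find the minimax integrated squared error, up to constants, for every schedule common to $n$ independent subjects. For a fixed number $k$ of intermediate times the best rate is $n^{-2\alpha/(2\alpha+d_k)}$, where $d_k=d/\{1+(2/d)+\cdots+(2/d)^k\}$. For $d=1$ and $\alpha=2$, one intermediate time therefore improves $n^{-4/5}$ to $n^{-12/13}$, and no further. Matching the rate of continuously recorded paths takes order $\log\log n$ common times if $d\ne2$, and order $\log n$ if $d=2$. If the times may differ between subjects, one intermediate record per subject is enough if and only if $d\ne2$.

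**Key words and phrases:** Diffusion process, minimax lower bound, multistage smoother, optimal design.

## 1. Introduction

We consider the prediction of a response $Z$ from a variable $X$ when the training sample also contains variables that lie between the two in a Markov chain. The aim is to estimate $m(x)=E(Z\mid X=x)$. Chen (1996) treated one intermediate variable $Y$, with $E(Z\mid X,Y)=f(Y)$. He smoothed $Z$ on $Y$ and then smoothed the fitted values on $X$. For scalar variables and twice differentiable regression functions, this divides the asymptotic mean squared error of the direct kernel smoother by

$$\{1+w(x)/u(x)\}^{4/5},\tag{1}$$

where $u(x)=\mathrm{Var}\{f(Y)\mid X=x\}$ and $u(x)+w(x)=\mathrm{Var}(Z\mid X=x)$. The rate remains $n^{-4/5}$.

In a longitudinal study, $X=X_0$ is a baseline state and $Y=X_\tau$ is the state at a follow-up visit whose date is chosen by the investigator. As $\tau\to0$ we have $u(x)\to0$, and (1) grows without bound. Yet a visit at $\tau=0$ is useless. We ask how large the gain can really be, over all estimators and all dates, and what further visits would add.

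We answer these questions in the following model. On the torus $\mathbb R^d/\mathbb Z^d$, let

$$dX_t=b_t(X_t)\,dt+dW_t,\quad 0\le t\le1,\qquad E(Z\mid\mathcal F_1)=g(X_1),\tag{2}$$

where $W$ is a standard Brownian motion and $\mathcal F_t=\sigma(X_s:s\le t)$. The drift $b$, the function $g$ and the density $p_0$ of $X_0$ are unknown. Fix $\alpha\ge2$ and $M\ge1$, and let $\mathcal D$ be the class of laws (2) with

$$M^{-1}\le p_0\le M,\quad \sup_t\|b_t\|_{C^{\alpha-2}}\le M,\quad \|g\|_{C^\alpha}\le M,\quad \mathrm{Var}(Z\mid\mathcal F_1)\le M.$$

Here $C^s$ is the usual Hölder norm, and $C^0$ is the supremum norm. For convenience $b$ and $g$ are taken to be infinitely differentiable, with no bounds on the other derivatives. In particular the drift may change arbitrarily fast in time, so successive transitions are unrelated, as they are in Chen's setting. The case $\alpha=2$ asks only for a bounded drift and corresponds to his smoothness assumption.

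A *schedule* is a nonrandom set $T=\{t_1<\cdots<t_k\}\subset(0,1)$, which may depend on $n$. We put $t_0=0$ and $t_{k+1}=1$. The data are $n$ independent copies of $(X_0,X_{t_1},\ldots,X_{t_k},Z)$. We write $f_t(x)=E(Z\mid X_t=x)$, so that $m=f_0$.

The closest earlier work keeps the chain fixed. Chen, Yang and Hafner (2004) extended the constant-factor gain to time series, and De Gooijer, Gannoun and Zerom (2001) treated quantiles. Karlsson et al. (2022) and Jin and Rothenhäusler (2022) obtained efficiency gains in linear models. For a time-homogeneous diffusion sampled on a fine regular grid, Mou (2025) proved upper bounds showing that ellipticity slows the growth of the variance of temporal difference estimators with the number of basis functions. Recording times have been optimized for parametric inference by Javeed and Hooker (2017), and the step of a regular grid for a Monte Carlo estimator by Zhang et al. (2023). To our knowledge, the dependence of the nonparametric minimax prediction risk on the schedule has not been determined before.

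Some features of our answer have counterparts in other problems. Continuous observation lowers the effective dimension in invariant density estimation (Castellana and Leadbetter (1986), Dalalyan and Reiss (2007)). Recursively defined grids of $\log\log n$ points occur in batched bandit problems (Perchet et al. (2016)). Common and subject-specific designs give different rates for the mean of functional data (Cai and Yuan (2011)).

Our estimator is a series version of Chen's multistage smoother. Backward least squares of this kind is also standard in option pricing (Tsitsiklis and Van Roy (2001)). For $\lambda\ge1$, let $V_\lambda$ be the space of real trigonometric polynomials with frequencies $\nu\in\mathbb Z^d$, $|\nu|_\infty<\lambda$. Given a bandwidth $h\in(0,1]$, first *thin* the schedule. Keep the first time that is at least $h^2$ and, after each kept time, the first one that is at least twice as large. Relabel the kept times as $t_1,\ldots,t_k$. Put $h_0=h$ and $h_j=h/(k-j+1)$ for $j\ge1$. For $j=k,k-1,\ldots,0$, compute

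$$\hat f_j=\arg\min_{v\in V_{1/h_j}}\sum_{i=1}^n\{\hat f_{j+1}(X_{i,t_{j+1}})-v(X_{i,t_j})\}^2,\tag{3}$$

using $Z_i$ as the response when $j=k$ and breaking ties by least norm. The estimator $\hat m_h$ is $\hat f_0$ truncated to $[-M,M]$.

The response at stage $j$ has conditional variance of order $t_{j+1}-t_j$. Only about $(t_j+h^2)^{-d/2}$ frequencies of that noise survive the passage back to time $0$. This suggests that the variance of $\hat m_h$ is of order $S_T(h)/n$, where

$$S_T(h)=\sum_{j=0}^k\frac{t_{j+1}-t_j}{(t_j+h^2)^{d/2}}.\tag{4}$$

Section 2 shows that (4) governs the minimax risk and finds the best schedules. Section 3 compares the resulting rates, and Section 4 is a summary. The theorems are proved in the Appendix.

## 2. Asymptotic Properties

Let $\|\cdot\|$ be the $L^2$ norm on the torus, and let

$$R_n(T)=\inf_{\hat m}\sup_{\mathcal D}E\|\hat m-m\|^2,$$

where the infimum is over all estimators based on the schedule $T$. Throughout, $n\ge2$. The positive constants $c$ and $C$, and those implied by $\asymp$, depend only on $(d,\alpha,M)$. They do not depend on $n$, $k$ or $T$.

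**Theorem 1.** *For the class $\mathcal D$ and every schedule $T$,*

$$R_n(T)\asymp\inf_{0<h\le1}\Big\{h^{2\alpha}+\frac{S_T(h)}{n}\Big\}.\tag{5}$$

*The upper bound is attained by $\hat m_h$ when $h$ minimizes the expression in braces over $[n^{-1/(2\alpha+d-2)},1]$. The lower bound remains true if $p_0$ and $g$ are those of the known submodel in Lemma 3 and $X_1$ is also recorded.*

**Corollary 1.** *Let $\gamma=2\alpha/(2\alpha+d)$. The ratio of the minimax risks without and with an intermediate record at time $\tau$ satisfies*

$$\frac{R_n(\emptyset)}{R_n(\{\tau\})}\asymp1+\min\{\tau^{-\gamma},\ n^{1-\gamma}\tau^{d/2}\}.$$

**Proof.** Since $S_\emptyset(h)=h^{-d}$, we have $R_n(\emptyset)\asymp n^{-\gamma}$. Also $S_{\{\tau\}}(h)\asymp\tau h^{-d}+\min(h^{-d},\tau^{-d/2})$. Minimizing (5) on each branch of this minimum gives $R_n(\{\tau\})\asymp\min\{n^{-\gamma},(\tau/n)^\gamma+n^{-1}\tau^{-d/2}\}$. ∎

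For $d=1$ and $\alpha=2$ the ratio is of order $1+\min(\tau^{-4/5},n^{1/5}\tau^{1/2})$. The first branch is what (1) predicts when $u(x)$ is of order $\tau$. Chen's factor thus has the order of the true minimax gain for $\tau\ge n^{-2/13}$. At earlier times the gain falls, whatever estimator is used, and its largest order is $n^{8/65}$.

We next optimize the schedule. Let $R_{n,k}=\inf\{R_n(T):|T|\le k\}$, and let $R_n^*$ be the minimax risk when the whole path of every subject is recorded. Define

$$G_k=\sum_{j=0}^k(2/d)^j,\qquad d_k=d/G_k.$$

The numbers $d_k$ decrease from $d$ to $d_\infty=\max(d-2,0)$.

**Theorem 2.** *For the class $\mathcal D$ and all $k\ge0$,*

$$R_{n,k}\asymp\begin{cases}n^{-2\alpha/(2\alpha+d_k)},&d\ne2,\\ \min(k+1,\log n)\,n^{-2\alpha/(2\alpha+d_k)},&d=2.\end{cases}\tag{6}$$

*Moreover, $R_n^*\asymp n^{-2\alpha/(2\alpha+d_\infty)}$ if $d\ne2$, and $R_n^*\asymp n^{-1}\log n$ if $d=2$. For fixed $k$, the rate (6) is attained by*

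$$h=n^{-1/(2\alpha+d_k)},\qquad t_j=h^{2G_{k-j}/G_k},\quad j=1,\ldots,k.\tag{7}$$

**Corollary 2.** *If $d\ne2$, then $R_{n,k_n}=O(R_n^*)$ if and only if*

$$k_n\ge\frac{\log\log n}{|\log(d/2)|}-O(1).$$

*If $d=2$, then $R_{n,k_n}=O(R_n^*)$ if and only if $\liminf k_n/\log n>0$.*

**Proof.** Let $d\ne2$ and $\vartheta=\min(d/2,2/d)$. Then $d_k-d_\infty\asymp\vartheta^k$, so the exponents of $R_{n,k}$ and $R_n^*$ differ by an amount of order $\vartheta^k$. Their ratio is bounded exactly when $\vartheta^k\log n$ is bounded. For $d=2$, put $x=(k+1)/\log n$. The ratio lies between $c\min(x,1)e^{c/x}$ and $C\min(x,1)e^{C/x}$, so it is bounded exactly when $x$ is bounded away from zero. ∎

No fixed number of common times is therefore as good as the whole path. This changes if the visits are staggered. Suppose that subject $i$ supplies only the triple $(X_{i,0},X_{i,\tau_i},Z_i)$. Let $R_n^{\rm st}$ be the infimum of the minimax risk over all nonrandom $\tau_1,\ldots,\tau_n\in(0,1)$.

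**Theorem 3.** *For the class $\mathcal D$, if $d\ne2$ then $R_n^{\rm st}\asymp R_n^*$. If $d=2$, then*

$$c\,n^{-1}\log^2n\le R_n^{\rm st}\le C\,n^{-1}\log^3n,$$

*and hence $R_n^{\rm st}/R_n^*\to\infty$.*

The design for Theorem 3 assigns one group of subjects to each octave of frequencies. The group responsible for frequencies near $2^l$ is recorded somewhat later than time $4^{-l}$, and its two-stage smoother is used for that octave only. The allocation of sample sizes to levels is borrowed from multilevel Monte Carlo (Heinrich (2001)).

## 3. Comparison of Designs

Table 1 evaluates Theorems 2 and 3 at $\alpha=2$. The entries are exact, and no simulation is involved.

Table 1. The exponent $a$ in the minimax rate $n^{-a}$ for $\alpha=2$. An asterisk indicates a logarithmic factor.

| $d$ | $k=0$ | $k=1$ | $k=2$ | $k=3$ | one staggered record | whole path |
|---|---|---|---|---|---|---|
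| 1 | 4/5 | 12/13 | 28/29 | 60/61 | 1 | 1 |
| 2 | 2/3 | 4/5 | 6/7 | 8/9 | 1* | 1* |
| 3 | 4/7 | 20/29 | 76/103 | 260/341 | 4/5 | 4/5 |
| 4 | 1/2 | 3/5 | 7/11 | 15/23 | 2/3 | 2/3 |

For $d=1$, the schedule (7) is $\{n^{-2/13}\}$ when $k=1$ and $\{n^{-6/29},n^{-2/29}\}$ when $k=2$.

Equal spacing is much less effective. It has $S_T(h)\ge h^{-d}/(k+1)$, so Theorem 1 gives $R_n(T)\ge c\{n(k+1)\}^{-2\alpha/(2\alpha+d)}$. Consider the rate $n^{-1}$ for $d=1$ and $\alpha=2$. It needs at least order $n^{1/4}$ intermediate records per subject with equal spacing, order $\log\log n$ with the best common schedule, and one with staggering.

## 4. Summary

In model (2), well-timed intermediate variables improve the rate of nonparametric prediction. A multistage smoother is minimax up to a constant for every common schedule, and $k$ optimally placed times replace the dimension $d$ by $d_k$. For $d\ne2$, triples with staggered times give the same rate as complete paths.

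The upper bounds in Theorems 1 and 2 use only Conditions (C1)–(C4) below. These theorems therefore hold for any larger class on which the conditions hold uniformly. The proof of Theorem 3 also uses the identity diffusion matrix, and it leaves a gap of one logarithm when $d=2$. Our designs and bandwidths use the value of $\alpha$. The lower bounds rely on drifts that vary in time and on times fixed in advance. We make no claim of optimality for time-homogeneous models or data-dependent times.

## Appendix. Conditions and Proofs

Let $Q_\lambda$ be the orthogonal projection of $L^2$ onto $V_\lambda$. Write $P_{s,t}v(x)=E\{v(X_t)\mid X_s=x\}$, and let $H_{t-s}$ be the same operator for $b=0$. The operator and Hilbert–Schmidt norms on $L^2$ are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$. The conditions, for all $0\le s<t\le1$ and $\lambda\ge1$, are as follows.

(C1): Every $X_t$, including $X_0$, has a density between $1/C_0$ and $C_0$.

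(C2): The conditional density of $X_t$ given $X_s$ is at most $C_0(t-s)^{-d/2}$.

(C3): $\|(I-Q_\lambda)f_s\|\le C_0\lambda^{-\alpha}$ and $|f_s|\le M$.

(C4): $E(Z\mid\mathcal F_s)=f_s(X_s)$, $\mathrm{Var}(Z\mid\mathcal F_s)\le C_0$ and $\mathrm{Var}\{f_t(X_t)\mid\mathcal F_s\}\le C_0(t-s)$.

We use Jackson's inequality $\|(I-Q_\lambda)v\|\le C\lambda^{-\beta}\|v\|_{C^\beta}$ and the following standard heat kernel bounds for $0<r\le1$:

$$\begin{gathered}\|H_rv\|_{C^{\beta+1}}\le Cr^{-1/2}\|v\|_{C^\beta},\qquad\|\nabla H_rv\|\le Cr^{-1/2}\|v\|,\\ \|H_r\|_{\rm HS}^2\le Cr^{-d/2},\qquad\|H_r(I-Q_\lambda)\|_{\rm op}\le e^{-2\pi^2\lambda^2r}.\end{gathered}\tag{8}$$

We also use four published results.

* *Gaussian bounds* (Aronson (1968)). On $\mathbb R^d$, for $\delta=t-s\le1$, the transition density of (2) lies between $C^{-1}\delta^{-d/2}e^{-C|x-y|^2/\delta}$ and $C\delta^{-d/2}e^{-|x-y|^2/(C\delta)}$. Here $C$ depends only on $d$ and a bound for $\|b\|_\infty$.
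* *Singular Gronwall inequality* (Henry (1981), Lemma 7.1.1). Let $a\in\{0,1/2\}$ and $t\le1$. If a bounded $\varphi\ge0$ satisfies $\varphi(s)\le C(t-s)^{-a}+C\int_s^t(r-s)^{-1/2}\varphi(r)\,dr$ on $[0,t)$, then $\varphi(s)\le C'(t-s)^{-a}$, where $C'$ depends only on $C$.
* *Matrix Chernoff bound* (Tropp (2012)). Consider a sum of independent positive semidefinite $N\times N$ matrices, each of norm at most $R$, whose expectation has least eigenvalue $\mu$. The least eigenvalue of the sum is below $\mu/2$ with probability at most $Ne^{-\mu/(8R)}$.
* *Van Trees inequality* (Gill and Levit (1995)). Let a scalar $\theta$ have a $C^1$ prior density on a compact interval, vanishing at the endpoints, with Fisher information $I_0$. Let the likelihood and $\mu(\theta)$ be $C^1$ in $\theta$, and let the score have mean zero and variance $I(\theta)$. Then every estimator satisfies $E\{\hat\mu-\mu(\theta)\}^2\ge\{E\mu'(\theta)\}^2/\{EI(\theta)+I_0\}$.

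The first two lemmas collect estimates of a familiar kind, with the uniformity that we need. Part (c) of Lemma 1 is a reverse Poincaré inequality; see Bakry, Gentil and Ledoux (2014) for versions under curvature conditions.

**Lemma 1.** *Every law in $\mathcal D$ satisfies (C1)–(C4) with $C_0=C_0(d,\alpha,M)$, and $\|\nabla f_t\|_\infty\le C$. With $\delta=t-s$, the following also hold.*

(a) $\|P_{s,t}-H_\delta\|_{\rm op}\le C\|b\|_\infty\delta^{1/2}$ *and* $\|P_{s,t}-H_\delta\|_{\rm HS}^2\le C\delta^{1-d/2}$. *In particular,* $\|P_{s,t}\|_{\rm op}\le C$.

(b) $\|(P_{s,t}-H_\delta)(I-Q_\lambda)\|_{\rm op}\le C/\lambda$.

(c) $|\nabla P_{s,t}v|^2\le C\delta^{-1}P_{s,t}(v^2)$ *pointwise, for smooth $v$.*

**Proof.** Periodizing and integrating the Gaussian bounds gives (C1) and (C2). For smooth $v$, Itô's formula gives the two Duhamel identities

$$P_{s,t}v-H_\delta v=\int_s^tH_{r-s}(b_r\cdot\nabla P_{r,t}v)\,dr=\int_s^tP_{s,r}(b_r\cdot\nabla H_{t-r}v)\,dr.\tag{9}$$

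Apply the first to $f_s=P_{s,1}g$. By (8) and the product rule,

$$\|f_s\|_{C^{\alpha-1}}\le C+C\int_s^1(r-s)^{-1/2}\|f_r\|_{C^{\alpha-1}}\,dr.$$

Hence $\|f_s\|_{C^{\alpha-1}}\le C$, and so $\|\nabla f_s\|_\infty\le C$. Condition (C4) follows, because $f_t(X_t)-f_s(X_s)=\int_s^t\nabla f_r(X_r)\cdot dW_r$. Since $\|b_r\cdot\nabla f_r\|_{C^{\alpha-2}}\le C$, the same Duhamel identity and Jackson's inequality give

$$\|(I-Q_\lambda)f_s\|\le C\lambda^{-\alpha}+C\lambda^{2-\alpha}\int_0^1e^{-2\pi^2\lambda^2r}\,dr\le C\lambda^{-\alpha}.$$

Together with $|f_s|\le\|g\|_\infty$, this is (C3).

By Girsanov's theorem, $P_{s,t}v(x)=E\{v(x+W_\delta)\mathcal E\}$, where the exponential martingale $\mathcal E$ satisfies $E(\mathcal E-1)^2\le C\|b\|_\infty^2\delta$ and $E\mathcal E^{-2}\le C$. Therefore

$$|(P_{s,t}-H_\delta)v(x)|^2\le C\|b\|_\infty^2\,\delta\,H_\delta(v^2)(x).$$

Integration in $x$ gives the first part of (a). The right side is also at most $C\delta^{1-d/2}\|v\|^2$. This bounds the squared $L^2$ norm of each row of the kernel of $P_{s,t}-H_\delta$, and gives the second part.

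By the second identity in (9), the norm in (b) is at most $C\int_0^1r^{-1/2}e^{-\pi^2\lambda^2r}\,dr\le C/\lambda$.

For (c), write $\nabla H_\delta v(x)=\delta^{-1}E\{v(x+W_\delta)W_\delta\}$. The Cauchy–Schwarz inequality with weight $\mathcal E$ gives

$$|\nabla H_\delta v|^2\le\delta^{-2}E(|W_\delta|^2\mathcal E^{-1})\,P_{s,t}(v^2)\le C\delta^{-1}P_{s,t}(v^2).\tag{10}$$

For $\epsilon>0$, the function $\varphi(s)=\sup_x|\nabla P_{s,t}v|/\{P_{s,t}(v^2)+\epsilon\}^{1/2}$ is bounded. Differentiate the first identity in (9), apply (10) on $[s,t]$ and on $[s,r]$, and use $P_{s,r}P_{r,t}=P_{s,t}$. We obtain

$$\varphi(s)\le C(t-s)^{-1/2}+C\int_s^t(r-s)^{-1/2}\varphi(r)\,dr.$$

Apply the Gronwall inequality and let $\epsilon\to0$. ∎

**Lemma 2.** *Let $(\xi_i,\zeta_i)$, $i\le n$, be i.i.d., where $\xi$ has a density between $1/C_0$ and $C_0$. Let $\phi$ be the vector of the $N$ orthonormal trigonometric basis functions of $V_\lambda$, and put $\Gamma=n^{-1}\sum_i\phi(\xi_i)\phi(\xi_i)^\top$. The event $\Omega=\{\Gamma\succeq I/(2C_0)\}$ has probability at least $1-Ne^{-cn/N}$. Let $\mathcal L\zeta\in V_\lambda$ be the least squares fit of the $\zeta_i$ on the $\xi_i$, and write $\bar E(\cdot)=E(\cdot\,1_\Omega)$.*

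(a) *If $\zeta=v(\xi)$, then $\bar E\|\mathcal L\zeta\|^2\le C\|v\|^2$.*

(b) *If $E(\zeta\mid\xi)=0$, then $\bar E\|\mathcal L\zeta\|^2\le CNE\zeta^2/n$.*

(c) *If $E(\zeta\mid\xi)=0$ and $E(\zeta^2\mid\xi)\le\sigma^2$, then $\bar E\|A\mathcal L\zeta\|^2\le C\sigma^2\|A\|_{\rm HS}^2/n$ for every nonrandom operator $A$.*

**Proof.** We have $|\phi(x)|^2=N$ and $E\Gamma\succeq I/C_0$, so the Chernoff bound applies. On $\Omega$,

$$\|\mathcal L\zeta\|^2\le Cn^{-1}\sum_i(\mathcal L\zeta)^2(\xi_i)\le Cn^{-1}\sum_i\zeta_i^2,$$

which gives (a). The coefficient vector of $\mathcal L\zeta$ is $\Gamma^{-1}n^{-1}\sum_i\phi(\xi_i)\zeta_i$, which gives (b). In case (c), this vector is centred given the $\xi_i$, and its conditional covariance is at most $\sigma^2\Gamma^{-1}/n$. ∎

We call $\Omega$ the *Gram event* of the fit. The next lemma supplies all our lower bounds.

**Lemma 3.** *Let subject $i$ supply $Z_i$ and its states at the times $\{0,1\}\cup T_i$, where $T_i$ is a schedule or the whole interval $(0,1)$. Put*

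$$r_l=4^{-l},\qquad t_i^+(r)=\inf\{t\in T_i\cup\{1\}:t>r\},\qquad I_l=\sum_{i=1}^n\frac1{t_i^+(r_l)}.$$

*There is an integer $l_0=l_0(d)$ such that every estimator satisfies*

$$\sup_{\mathcal D}E\|\hat m-m\|^2\ge c\sum_{l\ge l_0}\min\{r_l^\alpha,\ r_l^{-d/2}/I_l\}.\tag{11}$$

*This holds already in the submodel where $p_0=1$, $g(x)=a\sin(2\pi x_1)$ and $Z=g(X_1)$, with $a>0$ fixed by $\|g\|_{C^\alpha}=1$.*

**Proof.** *Construction.* Let $\ell$ be the least integer with $4^\ell\ge512d$. Put $l_0=\ell+3$ and $\delta_l=2^{\ell-l}$, so that $\delta_l^2\asymp r_l$. For $l_0\le l\le L$, consider the $\delta_l^{-d}/8$ dyadic cubes $K$ of side $\delta_l$ in the slab $0\le x_1\le1/8$.

Split each $K$ into two halves along the first coordinate. Let $\eta_K$ equal $1$ on the left half, $-1$ on the right half and $0$ elsewhere. The Haar functions $\delta_l^{-d/2}\eta_K$, over all these cubes and levels, are orthonormal.

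Fix smooth nonzero functions $\psi$ and $\chi$ with values in $[0,1]$, supported in $\{|x|<1/8\}$ and in $(1,2)$ respectively. Let $x_K$ be the centre of the left half of $K$, and put

$$\psi_K(x)=\psi\{(x-x_K)/\delta_l\},\qquad\beta_K(t,x)=\chi(t/r_l)\psi_K(x).$$

Let the drift have first coordinate $\sum_K\theta_K\beta_K$, where $|\theta_K|\le\epsilon\delta_l^{\alpha-2}$, and let its other coordinates vanish. At any time at most one level is active, and the supports of its bumps are at distance at least $c\delta_l$ from each other. Hence $\|b\|_\infty\le\epsilon$ and $\|b_t\|_{C^{\alpha-2}}\le C\epsilon$. For a small constant $\epsilon$, all these laws belong to $\mathcal D$.

Give the $\theta_K$ independent squared-cosine priors on their intervals. The prior information for $\theta_K$ is at most $C\delta_l^{4-2\alpha}$.

*The score.* Fix $K$ at level $l$. The Girsanov likelihood of one path, relative to the law with zero drift, is the exponential of a quadratic polynomial in $\theta_K$. It and its derivative are dominated by an integrable variable on the parameter interval. Its score is

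$$U=\int_{r_l}^{2r_l}\beta_K(r,X_r)\,dW_r^{(1)},\qquad EU^2\le Cr_l\delta_l^d,$$

where the bound uses (C1). The likelihood of a subject's record is a conditional expectation of the path likelihood. It is therefore $C^1$ in $\theta_K$, with score $E(U\mid\text{record})$.

Let $s\le r_l$, $t\ge2r_l$ and $v$ be smooth. Since $v(X_t)=P_{s,t}v(X_s)+\int_s^t\nabla P_{r,t}v(X_r)\cdot dW_r$, Itô's isometry gives

$$E\{Uv(X_t)\mid X_s\}=E\Big\{\int_{r_l}^{2r_l}\beta_K(r,X_r)\,\partial_1P_{r,t}v(X_r)\,dr\Bigm|X_s\Big\}.\tag{12}$$

*The information.* Put $t=t_i^+(r_l)$. We claim that subject $i$ has Fisher information at most $Cr_l^2\delta_l^d/t$ for $\theta_K$. If $t\le4r_l$, this follows from the bound on $EU^2$.

Otherwise let $s\le r_l$ be the recording time preceding $t$. Then $U$ is a function of the path on $[s,t]$, and the Markov property shows that the score is $E(U\mid X_s,X_t)$. By (12), the Cauchy–Schwarz inequality and Lemma 1(c),

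$$[E\{Uv(X_t)\mid X_s=x\}]^2\le E(U^2\mid X_s=x)\,\frac{Cr_l}{t}\,P_{s,t}(v^2)(x).$$

Smooth functions are dense in $L^2$ of the conditional law of $X_t$. Taking the supremum over smooth $v$ of unit norm in that space gives

$$E[\{E(U\mid X_s,X_t)\}^2\mid X_s]\le C(r_l/t)\,E(U^2\mid X_s).$$

The claim follows on taking expectations. The information in the whole sample is thus at most $Cr_l^2\delta_l^dI_l$, at every parameter value.

*The effect on $m$.* Put $\mu_K=\delta_l^{-d/2}\langle m,\eta_K\rangle$. Since $\partial m(x)/\partial\theta_K=E\{Ug(X_1)\mid X_0=x\}$, (12) gives

$$\frac{\partial\mu_K}{\partial\theta_K}=\delta_l^{-d/2}\int_{r_l}^{2r_l}\chi(r/r_l)\,\langle P_{0,r}v_r,\eta_K\rangle\,dr,\qquad v_r=\psi_K\,\partial_1f_r.$$

On the slab, $\partial_1H_{1-r}g=2\pi ae^{-2\pi^2(1-r)}\cos(2\pi x_1)\ge c$. By (8) and (9), $\|\nabla f_r-\nabla H_{1-r}g\|_\infty\le C\epsilon$. For small $\epsilon$ we therefore have $c\psi_K\le v_r\le C\psi_K$.

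The support of $\psi_K$ is at distance at least $\delta_l/8$ from the complement of the left half of $K$. On this support, for $r\le2r_l$, Chebyshev's inequality gives

$$H_r\eta_K\ge1-2\Pr(|W_r|\ge\delta_l/8)\ge1-256d\,4^{-\ell}\ge1/2.$$

By the symmetry of $H_r$ and Lemma 1(a),

$$\langle P_{0,r}v_r,\eta_K\rangle\ge\langle v_r,H_r\eta_K\rangle-C\epsilon\|v_r\|\,\|\eta_K\|\ge(c-C\epsilon)\delta_l^d.$$

For small $\epsilon$, it follows that $\partial\mu_K/\partial\theta_K\ge cr_l\delta_l^{d/2}$ at every parameter value.

*Conclusion.* Apply the van Trees inequality to $\theta_K$, conditionally on the other parameters. For $\hat\mu_K=\delta_l^{-d/2}\langle\hat m,\eta_K\rangle$ it gives

$$E(\hat\mu_K-\mu_K)^2\ge\frac{c\,r_l^2\delta_l^d}{r_l^2\delta_l^dI_l+\delta_l^{4-2\alpha}}\ge c\min(I_l^{-1},\delta_l^{2\alpha+d}).$$

Sum over cubes and levels, use Bessel's inequality, and let $L\to\infty$. ∎

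Let $t^-$ denote the largest element of $\{0\}\cup T$ that is at most $t$. Then $S_T(h)=\int_0^1(t^-+h^2)^{-d/2}\,dt$. The integrand is nonincreasing, so for $h\le1$ and $0\le j\le k$,

$$S_T(h)\ge2^{-d/2}\max(1,h^{2-d}),\qquad S_T(h)\ge t_{j+1}(t_j+h^2)^{-d/2}.\tag{13}$$

**Proof of Theorem 1.** *Lower bound.* Put $a_l=r_l^{-d/2}t^+(r_l)/n$. By Lemma 3, $R_n(T)\ge c\Sigma$, where $\Sigma=\sum_{l\ge l_0}\min(r_l^\alpha,a_l)$.

The intervals $[t_j,t_{j+1})$ with $t_j\le r$ have total length $t^+(r)$. For $L\ge l_0$, group the terms of $S_T(2^{-L})$ as follows.

* Those with $t_j\le r_L$ contribute at most $na_L$.
* Those with $r_{l+1}<t_j\le r_l$, where $l_0\le l<L$, contribute at most $2^dna_l$.
* Those with $t_j>r_{l_0}$ contribute at most $r_{l_0}^{-d/2}\le Cna_{l_0}$.

Hence $S_T(2^{-L})/n\le C\sum_{l=l_0}^La_l$.

Since $a_l\ge r_l^{1-d/2}/n$, there is a first index $L+1\ge l_0$ at which $a_{L+1}>r_{L+1}^\alpha$. If this index is $l_0$, then $\Sigma\ge c$, while the right side of (5) is at most $2$. Otherwise

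$$\Sigma\ge\sum_{l=l_0}^La_l+r_{L+1}^\alpha\ge c\{2^{-2\alpha L}+S_T(2^{-L})/n\}.$$

This proves the lower bound.

*Upper bound.* Let $h_*=n^{-1/(2\alpha+d-2)}$. By (13), $S_T(h_*)/n\ge ch_*^{2\alpha}$. Since $S_T$ is decreasing, restricting the infimum in (5) to $h\ge h_*$ changes it by at most a constant factor. Fix $h\in[h_*,1]$. Because $\alpha\ge2$,

$$h^{-d}/n\le h^{2\alpha-2}\le h^\alpha,\qquad h^{-d}\le n^{d/(d+2)}.\tag{14}$$

Thinning reduces $t^-+h^2$ by a factor of at most $2$, so it increases $S_T(h)$ by a factor of at most $2^{d/2}$. We may therefore assume that $T$ is already thinned. Then $k\le C\log n$ and

$$t_j-t_{j-1}\ge t_j/2\ge(t_j+h^2)/4\quad(1\le j\le k),\qquad t_{j+1}\le2^{j+1-k}\quad(0\le j\le k).\tag{15}$$

The dimensions $N_j=\dim V_{1/h_j}$ satisfy $N_0\le Ch^{-d}$ and $N_j\le C(k-j+1)^dh^{-d}$. By (14) and Lemma 2, each Gram event fails with probability at most $Cn^{-2}$.

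Let $\Pi_j$ be the $n\times n$ hat matrix of stage $j$ in (3). It is an orthogonal projection. Put $A_j=\Pi_0\cdots\Pi_j$ and $A_{-1}=I$. Let $\mathbf f_j=(f_{t_j}(X_{i,t_j}))_{i\le n}$ for $j\le k$, and $\mathbf f_{k+1}=(Z_i)_{i\le n}$. The vector of fitted values of $\hat f_0$ is $A_k\mathbf f_{k+1}$, and

$$A_k\mathbf f_{k+1}-\mathbf f_0=\sum_{j=0}^kA_j(\mathbf f_{j+1}-\mathbf f_j)+\sum_{j=0}^kA_{j-1}(\Pi_j-I)\mathbf f_j\equiv\mathbf v+\mathbf b.$$

Martingale decompositions of this kind are used for fitted value functions by Duan, Jia and Wang (2020).

The $A_j$ are contractions. By (C1) and (C3), $n^{-1}E|(I-\Pi_j)\mathbf f_j|^2\le Ch_j^{2\alpha}$. Minkowski's inequality then gives

$$n^{-1}E|\mathbf b|^2\le C\Big(\sum_{j=0}^kh_j^\alpha\Big)^2\le Ch^{2\alpha}.$$

Given all the paths up to time $t_j$, the matrix $A_j$ is fixed. By (C4), the coordinates of $\mathbf f_{j+1}-\mathbf f_j$ are then independent and centred, with variances at most $Ct_{j+1}$. The terms of $\mathbf v$ are thus martingale differences. With $\|\cdot\|_F$ the Frobenius norm,

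$$E|\mathbf v|^2\le C\sum_{j=0}^kt_{j+1}E\|A_j\|_F^2\le Ct_1N_0+C\sum_{j=1}^kt_{j+1}E\|\Pi_{j-1}\Pi_j\|_F^2.$$

Let $\phi_j$ and $\Gamma_j$ be the basis vector and Gram matrix of stage $j$, and put

$$B_j=n^{-1}\sum_i\phi_{j-1}(X_{i,t_{j-1}})\phi_j(X_{i,t_j})^\top.$$

On the two Gram events, $\|\Pi_{j-1}\Pi_j\|_F=\|\Gamma_{j-1}^{-1/2}B_j\Gamma_j^{-1/2}\|_F\le C\|B_j\|_F$. Outside them, $\|\Pi_{j-1}\Pi_j\|_F^2\le n$.

The entries of $EB_j$ are Fourier coefficients of the joint density of $(X_{t_{j-1}},X_{t_j})$. By Bessel's inequality, (C1) and (C2), $\|EB_j\|_F^2\le C(t_j-t_{j-1})^{-d/2}$. The variances of the entries sum to at most $N_{j-1}N_j/n$. Using (15), we obtain

$$E\|\Pi_{j-1}\Pi_j\|_F^2\le C(t_j+h^2)^{-d/2}+C(k-j+2)^{2d}h^{-2d}/n.$$

Now $\sum_{j=0}^kt_{j+1}(t_j+h^2)^{-d/2}\le3S_T(h)$, by (15) for $j<k$ and by (13) for $j=k$. Also $\sum_jt_{j+1}(k-j+2)^{2d}\le C$, by (15). With (14), these give

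$$n^{-1}E|\mathbf v|^2\le CS_T(h)/n+C(h^{-d}/n)^2\le C\{S_T(h)/n+h^{2\alpha}\}.$$

This bounds the empirical squared error of $\hat f_0$. On the Gram event of stage $0$, the $L^2$ norm of $\hat f_0-Q_{1/h}m$ is at most $C$ times its empirical norm. By (C1) and (C3), the remainder $m-Q_{1/h}m$ contributes at most $Ch^{2\alpha}$ in either squared norm, in expectation. Truncation does not increase the error, and outside the Gram event the loss is at most $4M^2$. Since $S_T(h)\ge c$, we conclude that $E\|\hat m_h-m\|^2\le C\{h^{2\alpha}+S_T(h)/n\}$. ∎

**Proof of Theorem 2.** Let $S_k(h)=\inf_{|T|\le k}S_T(h)$. By Theorem 1, $R_{n,k}\asymp\inf_h\{h^{2\alpha}+S_k(h)/n\}$. Adding a time cannot increase $S_T(h)$, so in lower bounds we may take $|T|=k$. Put $q=d/2$. Any positive numbers $s_0,\ldots,s_{k+1}$ satisfy the telescoping identity

$$\prod_{j=0}^k(s_{j+1}s_j^{-q})^{q^{-j}}=s_0^{-q}\,s_{k+1}^{q^{-k}}.\tag{16}$$

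*The case $d\ne2$.* It is enough to show that $S_k(h)\asymp h^{-d_k}$. Given $T$, take $s_j=t_j+h^2$. By (13),

$$s_{j+1}s_j^{-q}\le t_{j+1}s_j^{-q}+h^{2-d}\le CS_T(h).$$

Then (16) gives $\{CS_T(h)\}^{G_k}\ge h^{-d}$, that is, $S_T(h)\ge ch^{-d_k}$.

For the converse, put $\pi_j=q^{-j}/G_k$ and $\Lambda=h^{-d_k}\prod_{j=0}^k\pi_j^{-\pi_j}$. Let $\vartheta=\min(q,1/q)<1$. Listed in decreasing order and indexed from $i=0$, the weights lie between $(1-\vartheta)\vartheta^i$ and $\vartheta^i$. Their entropy is thus bounded uniformly in $k$, and $\Lambda\le Ch^{-d_k}$.

Define $s_0=h^2$ and $s_{j+1}=\Lambda\pi_js_j^q$. By (16), $s_{k+1}=1$. Let $T=\{s_1,\ldots,s_k\}\cap(0,1)$. For $t\in[0,1)$, let $j\ge0$ be the first index with $s_{j+1}>t$. Either $j=0$, or $s_j\le t$ and $s_j\in T$. In both cases $t^-+h^2\ge s_j$. Hence

$$S_T(h)\le\sum_{j=0}^ks_{j+1}s_j^{-q}=\Lambda\le Ch^{-d_k}.$$

*The case $d=2$.* With $s_j=t_j+h^2$ we have $S_T(h)=\sum_j(s_{j+1}/s_j-1)$. This is least when the ratios are equal. Since $d_k=2/(k+1)$,

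$$S_k(h)=(k+1)\{(1+h^{-2})^{1/(k+1)}-1\}\asymp\min\{k+1,\log(1+h^{-2})\}\,h^{-d_k}.$$

Put $\kappa=\min(k+1,\log n)$ and $\bar h=n^{-1/(2\alpha+d_k)}$. The choice $h=\bar h$ gives the upper bound in (6).

For the lower bound we need only consider $h\le\kappa^{1/(2\alpha)}\bar h$, since otherwise $h^{2\alpha}\ge\kappa\bar h^{2\alpha}$. For such $h$, $\log(1+h^{-2})\ge c\log n$. Also $h^{-d_k}\ge c\bar h^{-d_k}$, because $\kappa^{1/(k+1)}\le2$. Thus $S_k(h)/n\ge c\kappa\bar h^{2\alpha}$, which completes the proof of (6).

*The remaining assertions.* Letting $k\to\infty$ in (6) gives the upper bound for $R_n^*$. For complete paths $I_l=n/r_l$, so (11) becomes

$$R_n^*\ge c\sum_{l\ge l_0}\min\{4^{-\alpha l},2^{l(d-2)}/n\}.$$

For $d=1$ keep the first term. For $d=2$ keep the terms equal to $1/n$, of which there are order $\log n$ when $n$ is large. For $d\ge3$ keep a term with $2^l\asymp n^{1/(2\alpha+d-2)}$. These give the matching lower bounds.

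Finally, put $G_{-1}=0$. The identity $dG_i=d+2G_{i-1}$ shows that the schedule (7) has $t_1h^{-d}=h^{-d_k}$ and $t_{j+1}t_j^{-d/2}=h^{-d_k}$ for $1\le j\le k$. Hence $S_T(h)\le(k+1)h^{-d_k}$. ∎

**Proof of Theorem 3.** Clearly $R_n^*\le R_n^{\rm st}\le M^2$, so we may assume that $n$ is large.

*Lower bound for $d=2$.* For each subject,

$$\sum_{l\ge l_0}\frac{r_l}{t_i^+(r_l)}\le\sum_{t\in\{\tau_i,1\}}\ \sum_{l:\,r_l<t}\frac{r_l}t\le\frac83.$$

Hence $\sum_lr_lI_l\le3n$. Let $D\asymp\log n$ be the number of levels $l\ge l_0$ with $r_l^\alpha\ge n^{-1/2}$. At least half of them have $r_lI_l\le6n/D$. Each of these contributes at least $D/(6n)$ to the sum in (11). Thus $R_n^{\rm st}\ge cn^{-1}\log^2n$.

*The design.* Let $L$ be the least integer with $2^L\ge n^{1/(2\alpha+d_\infty)}$, and put

$$\rho=2^{-2\alpha L},\qquad B=2\alpha+2,\qquad J=\lceil(1-1/B)L\rceil,\qquad\omega_l=1+\min(l,L-l).$$

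By Theorem 2, $\rho\le CR_n^*$. For $0\le l\le L$, form a group of $2n_l$ subjects and record it at time $\tau^{(l)}$, where

$$\tau^{(l)}=\min(1/2,\ B\omega_l4^{-l}),\qquad n_l=\begin{cases}\lfloor n/(6\omega_l^3)\rfloor,&d\ne2,\\ \lfloor n/(2L+2)\rfloor,&d=2.\end{cases}$$

The groups use at most $n$ subjects, and any others are ignored. We have $n_l\ge cn/L^3$ and $1+L-J\ge L/B$. The times $\tau^{(l)}$ are nonincreasing in $l$, and

$$4^l\tau^{(l)}\ge\tfrac12\ \ (\text{all }l),\qquad4^l\tau^{(l)}\ge l\ \ (l\le J),\qquad4^l\tau^{(l)}=B(1+L-l)\ \ (l\ge J).\tag{17}$$

*The estimator.* Write $Q^{(l)}=Q_{2^l}$, $Q^{(-1)}=0$ and $\Delta_l=Q^{(l)}-Q^{(l-1)}$. All least squares fits are made in $V_{L2^L}$. Call its dimension $N$ and its projection $Q$.

Fix a group $l$, and abbreviate $\tau=\tau^{(l)}$, $f=f_\tau$ and $P=P_{0,\tau}$. Let $\mathcal L'$ denote regression on $X_\tau$ in the first half of the group, and $\mathcal L$ regression on $X_0$ in the second half. Put

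$$\tilde f=Q^{(J)}\mathcal L'Z,\qquad\tilde m_l=\mathcal L\{\tilde f(X_\tau)\}.$$

The estimator $\hat m$ is $\sum_{l=0}^L\Delta_l\tilde m_l$, truncated to $[-M,M]$.

Since $N\le CL^dn^{d/(d+2)}$, all the Gram events hold outside a set of probability at most $Cn^{-2}$. Let $\bar E$ denote expectation restricted to the Gram events of the fits involved. By orthogonality and (C3),

$$E\|\hat m-m\|^2\le C\rho+\sum_{l=0}^L\bar E\|\Delta_l(\tilde m_l-m)\|^2.\tag{18}$$

*The regression on $X_0$.* Put $e=\tilde f-f$ and $A=(I-Q^{(l-1)})P$, and condition on the first half of the group. The response $\tilde f(X_\tau)$ is the sum of

$$f(X_\tau)-m(X_0),\qquad(m-Qm)(X_0),\qquad e(X_\tau)-Pe(X_0),\qquad Ae(X_0),$$

and $(Qm+Q^{(l-1)}Pe)(X_0)$. The fit $\mathcal L$ reproduces this last function, and $\Delta_l$ maps it to $\Delta_lm$. To the four displayed terms apply parts (c), (a), (b) and (a) of Lemma 2 respectively. Since $\|\Delta_l\|_{\rm HS}^2\le C2^{ld}$, this gives

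$$\bar E\|\Delta_l(\tilde m_l-m)\|^2\le C\Big\{\frac{\tau2^{ld}}{n_l}+\frac\rho{L^4}+\frac N{n_l}\bar E\|e\|^2+\bar E\|Ae\|^2\Big\}.\tag{19}$$

*The regression on $X_\tau$.* On its Gram event, $e=e_1+e_2+e_3$, where

$$e_1=Q^{(J)}\mathcal L'\{Z-f(X_\tau)\},\qquad e_2=Q^{(J)}\mathcal L'\{(f-Qf)(X_\tau)\},\qquad e_3=-(I-Q^{(J)})f.$$

By Lemma 2, (C3) and (C4),

$$\bar E\|e_1\|^2\le C2^{Jd}/n_l,\qquad\bar E\|e_2\|^2\le C\rho/L^4,\qquad\|e_3\|^2\le C2^{-2\alpha J}.$$

We have $2^{Ld}/n\le C4^L\rho\le C4^{-L}$ and $2\alpha J\ge3L$. It follows that

$$N/n_l\le CL^{d+3}4^L\rho,\qquad\bar E\|e\|^2\le CL^32^{-(L-J)}4^{-L}.$$

Since $L-J\ge L/B-1$, the third term in (19) is at most $C\rho/L^4$.

We bound the fourth term in three parts. First, $\bar E\|Ae_2\|^2\le C\rho/L^4$, because $\|A\|_{\rm op}\le C$.

Next, Lemma 2(c) gives $\bar E\|Ae_1\|^2\le C\|AQ^{(J)}\|_{\rm HS}^2/n_l$. The operator $(I-Q^{(l-1)})H_\tau Q^{(J)}$ vanishes if $l>J$. If $1\le l\le J$, write $H_\tau=H_{\tau/2}H_{\tau/2}$. By (8) and (17), its squared Hilbert–Schmidt norm is then at most

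$$C\exp(-4^{l+1}\tau)\,\tau^{-d/2}\le Ce^{-4l}\tau^{-d/2}\le C\tau^{1-d/2}.$$

The final bound also holds for $l=0$, where $\tau=1/2$. By Lemma 1(a), it remains true with $P$ in place of $H_\tau$. Since $\tau^{-d/2}\le C2^{ld}$, we obtain $\bar E\|Ae_1\|^2\le C\tau2^{ld}/n_l$.

Lastly, Lemma 1(b) gives $\|(P-H_\tau)e_3\|^2\le C2^{-BJ}\le C2^{-L}\rho$. Put $l'=\max(l,J)$. The function $(I-Q^{(l-1)})e_3$ has only frequencies with $|\nu|_\infty\ge2^{l'-1}$, and its norm is at most $C2^{-\alpha l'}$. By (17) and the monotonicity of the times, $4^{l'}\tau\ge B(L-l')$. Hence (8) gives

$$\|(I-Q^{(l-1)})H_\tau e_3\|^2\le Ce^{-2B(L-l')}2^{-2\alpha l'}\le Ce^{-(L-l')}\rho.$$

*Summation.* We have shown that the left side of (19) is at most

$$C\{\tau^{(l)}2^{ld}/n_l+\rho/L^4+e^{-(L-\max(l,J))}\rho\}.$$

The last two terms sum over $l$ to at most $C\rho$. By (18),

$$E\|\hat m-m\|^2\le C\rho+C\sum_{l=0}^L\omega_l2^{l(d-2)}/n_l.$$

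For $d=1$ the sum is at most $Cn^{-1}\sum_l(1+l)^42^{-l}\le C/n$. For $d\ge3$ it is at most

$$Cn^{-1}\sum_{l=0}^L(1+L-l)^42^{l(d-2)}\le C2^{L(d-2)}/n\le C\rho.$$

For $d=2$ it is at most $CL^3/n$. These are the stated upper bounds. ∎

## References

Aronson, D. G. (1968). Non-negative solutions of linear parabolic equations. *Ann. Scuola Norm. Sup. Pisa* **22**, 607-694.

Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.

Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Ann. Statist.* **39**, 2330-2355.

Castellana, J. V. and Leadbetter, M. R. (1986). On smoothed probability density estimation for stationary processes. *Stochastic Process. Appl.* **21**, 179-193.

Chen, R. (1996). A nonparametric multi-step prediction estimator in Markovian structures. *Statist. Sinica* **6**, 603-615.

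Chen, R., Yang, L. and Hafner, C. (2004). Nonparametric multistep-ahead prediction in time series analysis. *J. Roy. Statist. Soc. Ser. B* **66**, 669-686.

Dalalyan, A. and Reiss, M. (2007). Asymptotic statistical equivalence for ergodic diffusions: the multidimensional case. *Probab. Theory Related Fields* **137**, 25-47.

De Gooijer, J. G., Gannoun, A. and Zerom, D. (2001). Multi-stage kernel-based conditional quantile prediction in time series. *Comm. Statist. Theory Methods* **30**, 2499-2515.

Duan, Y., Jia, Z. and Wang, M. (2020). Minimax-optimal off-policy evaluation with linear function approximation. *Proc. 37th International Conference on Machine Learning.*

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. *Bernoulli* **1**, 59-79.

Heinrich, S. (2001). Multilevel Monte Carlo methods. *Lecture Notes in Comput. Sci.* **2179**, 58-67.

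Henry, D. (1981). *Geometric Theory of Semilinear Parabolic Equations.* Springer.

Javeed, A. and Hooker, G. (2017). Timing observations of diffusions. arXiv:1709.00771.

Jin, Y. and Rothenhäusler, D. (2022). Modular regression: improving linear models by incorporating auxiliary data. arXiv:2211.10032.

Karlsson, R., Willbo, M., Hussain, Z., Krishnan, R. G., Sontag, D. and Johansson, F. D. (2022). Using time-series privileged information for provably efficient learning of prediction models. *Proc. 25th International Conference on Artificial Intelligence and Statistics.*

Mou, W. (2025). Statistical guarantees for continuous-time policy evaluation: blessing of ellipticity and new tradeoffs. arXiv:2502.04297.

Perchet, V., Rigollet, P., Chassang, S. and Snowberg, E. (2016). Batched bandit problems. *Ann. Statist.* **44**, 660-681.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389-434.

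Tsitsiklis, J. N. and Van Roy, B. (2001). Regression methods for pricing complex American-style options. *IEEE Trans. Neural Networks* **12**, 694-703.

Zhang, Z., Kirschner, J., Zhang, J., Zanini, F., Ayoub, A., Dehghan, M. and Schuurmans, D. (2023). Managing temporal resolution in continuous value estimation: a fundamental trade-off. *Advances in Neural Information Processing Systems* **36**.
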